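# Simultaneous convexification junction by junction: logarithmic gap bounds for gas networks with fixed flow directions

Claude

*Autonomous unpublished manuscript*

**Abstract**
Relaxations of gas network problems can be tightened by convexifying the pressure loss functions at each junction simultaneously. We study how close this strategy can come to the simultaneous convex hull of the whole network, for quadratic pressure loss, fixed flow directions and bounds on the flows. Quality is measured by the factor within which the residuals of a relaxed point can be reproduced in the convex hull. If only the junctions of the network are used, this factor can be infinite. If all junctions obtained by merging node sets are added, it is $O(\log m)$ for every network with $m$ pipes, at every flow whose distances to the lower and upper bounds are comparable. This order is optimal: on certain planar networks of degree three, convexifying all systems of $k$ aggregated conservation equations leaves a factor $\Omega(\log m/\log(k+1))$. The upper bound rests on a result for arbitrary graphs. If no edge has more than half the capacity of a cut containing it, then $O(\log m)$ feasible circulations suffice to saturate every edge up to an absolute constant.

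**Keywords** Mixed-integer nonlinear programming · Simultaneous convexification · Gas network optimization · Constraint aggregation · Nowhere-zero flows

## 1 Introduction

In this work, we analyze the strength of a class of convex relaxations for mixed-integer nonlinear problems (MINLPs) on gas networks. The nonconvexity we consider is the pressure loss along a pipe, which is proportional to $q|q|$ for a flow $q$. Spatial branch and bound needs a convex relaxation of these terms, and the usual choice treats each pipe on its own.

Tighter relaxations come from the convex hull of the joint graph of several functions [2,17]. Liers, Martin, Merkert, Mertens and Michaels [11] turned this idea into a separation method and applied it to the three pipes meeting at a junction. For fixed flow directions, the hull of such a junction is described in [1]. Junctions of higher degree are studied in [8]. Optimizing over them is NP-hard, while a semidefinite relaxation is exact when the flows range over a standard simplex [4]. These results concern a single conservation equation, and it is pointed out in [11, Sect. 5.1] that junction cuts do not separate from the hull of the entire network.

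We ask how much is lost in this way, even if the hulls of arbitrarily large junctions were available. Multiplicative comparisons between a relaxation and the convex hull are known for multilinear functions [6,12] and for aggregation closures of packing and covering integer programs [5]. We are not aware of such a comparison for the pressure loss functions of a network.

Our answer concerns fixed flow directions and is sharp when the midpoint of the flow bounds is feasible. At that point, the hulls of all merged junctions approximate the hull of a network with $m$ pipes within a factor $O(\log m)$. Convexifying any fixed number of merged junctions together does not improve this order, even on planar networks of degree three. At other flows the guarantee depends on the distances to the bounds, and we show that some dependence is unavoidable.

The proofs relate the problem to metric embeddings. Circulations in a planar graph are potential differences in its dual graph. Planar metrics on $n$ points embed into Euclidean space with distortion $O(\sqrt{\log n})$ [14], and into $\ell_\infty^{O(\log n)}$ with constant distortion [9]. The planar case of our circulation theorem (Theorem 3) follows from the latter result. A nonplanar graph has no dual metric, and our main technical contribution is a direct proof for all graphs. For equal capacities, one circulation suffices by the nowhere-zero 6-flow theorem [16]; see [7] for a version with costs. Our lower bound starts from the dual form of the diamond graph argument of Newman and Rabinovich [13]. Its new part is a point that survives all aggregations of $k$ equations.

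Section 2 defines the relaxations, states the main results and discusses their assumptions. Section 3 proves the circulation theorem, and Sect. 4 derives the upper bound and a separation routine from it. The worst-case networks are constructed in Sect. 5.

## 2 Relaxations by junction hulls

We first describe the feasible set and a hierarchy of relaxations. We then introduce our measure of quality.

### 2.1 Constraint structure

Let $G=(V,E)$ be a directed multigraph without loops, with $m\ge2$ pipes and node-arc incidence matrix $A$. We write $\delta(S)$ for the set of pipes with exactly one end in $S\subseteq V$. A *circulation* is a vector $\xi\in\mathbb R^E$ with $A\xi=0$; its entries may have either sign. Absolute values and inequalities of vectors are understood componentwise.

Given demands $b$ and bounds $0\le l<u$, let
$$D:=\{q\in[l,u]\mid Aq=b\}\neq\emptyset,\qquad g(q):=(q_e|q_e|)_{e\in E}=(q_e^2)_{e\in E}.$$
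The assumption $l\ge0$ fixes the flow directions. For $K\subseteq[l,u]$ we put
$$Y(K):=\operatorname{conv}\{(q,g(q))\mid q\in K\}.$$
The simultaneous convex hull of the network is $Y:=Y(D)$. Squared pressures are coupled to a point $(q,z)$ by linear equations $\pi_x-\pi_y=c_ez_e$ for $e=(x,y)$. These equations and the pressure bounds are not part of the sets we convexify.

**Definition 1** For $\Lambda\in\mathbb R^{k\times V}$ let $D_\Lambda:=\{q\in[l,u]\mid \Lambda Aq=\Lambda b\}$. If $\Lambda$ is the indicator row of $S\subseteq V$, we write $D_S$. We define
$$R_{\rm node}:=\bigcap_{x\in V}Y(D_{\{x\}}),\qquad R_{\rm cut}:=\bigcap_{S\subseteq V}Y(D_S),\qquad R_k:=\bigcap_{\Lambda\in\mathbb R^{k\times V}}Y(D_\Lambda).$$

These sets satisfy
$$Y\subseteq\dots\subseteq R_2\subseteq R_1\subseteq R_{\rm cut}\subseteq R_{\rm node}.$$
The junction cuts of [11], written in the variables $(q,z)$, are valid for $R_{\rm node}$. The set $R_{\rm cut}$ also uses every junction formed by merging a node set. The set $R_k$ includes the joint hull of any $k$ such junctions, whatever their degrees.

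### 2.2 Measuring the gap

For a set $R$ of points $(q,z)$ and a flow $q\in D$, let
$$R[q]:=\{z-g(q)\mid (q,z)\in R\}$$
be the set of *residuals* that $R$ permits at $q$. Reading convex combinations as expectations gives the following description. All random vectors in this paper take finitely many values.

**Observation 1** *Let $q\in D$. Then $v\in Y(D_\Lambda)[q]$ if and only if there is a random vector $\xi$ with*
$$\mathbb E\,\xi=0,\qquad \Lambda A\xi=0,\qquad l\le q+\xi\le u,\qquad \mathbb E\,\xi_e^2=v_e\quad(e\in E).$$
*For $Y[q]$, the second condition is replaced by $A\xi=0$.*

**Definition 2** The *gap factor* $\rho(R,q)$ is the infimum of all $\rho\ge1$ such that for every $v\in R[q]$ there is a $v'\in Y[q]$ with $v'\le v\le\rho v'$.

This factor bounds the loss in every valid inequality. Suppose that $w,w'\ge0$ and that $w^\top v\le w_0+w'^\top v$ holds on $Y[q]$. Then
$$\frac{w^\top v}{\rho(R,q)}\le w_0+w'^\top v\qquad\text{for all }v\in R[q].\tag{1}$$
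For $w'=0$, the best constant $w_0$ is the difference at $q$ between $-w^\top g$ and its convex envelope on $D$. In this case (1) bounds a ratio of envelope gaps, in the spirit of [6,12].

For $l<q<u$ we define
$$\beta(q):=\max_{e\in E}\ \max\Big\{\frac{u_e-q_e}{q_e-l_e},\ \frac{q_e-l_e}{u_e-q_e}\Big\}.$$
The midpoint $\bar q:=(l+u)/2$ has $\beta(\bar q)=1$.

**Theorem 1** *There is an absolute constant $C$ such that, for every instance as in Sect. 2.1 and every $q\in D$ with $l<q<u$,*
$$\rho(R_{\rm cut},q)\le C\,\beta(q)\log m.$$

**Theorem 2** *For every integer $t\ge1$ there is an instance with $m=21\cdot4^t-3$ pipes and the following properties.*

1. *The network is simple, planar and acyclically oriented. Every node has degree three, and only two nodes have nonzero demand.*
2. *The midpoint $\bar q$ lies in $D$, and every flow bound is attained in $D$.*
3. *There is a set $E^*\subseteq E$ such that, for all $k\ge1$ and $s:=\lceil\log_2(k+1)\rceil$,*
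$$\max_{v\in Y[\bar q]}\sum_{e\in E^*}v_e\le4^{t+1},\qquad \max_{v\in R_k[\bar q]}\sum_{e\in E^*}v_e\ge\frac{t\,4^t}{2s+1}.$$

*In particular, $\rho(R_k,\bar q)\ge t/(8s+4)$.*

**Corollary 1** *Let $R$ be $R_{\rm cut}$, or $R_k$ for a fixed $k$. Over all instances with at most $m$ pipes and $\bar q\in D$, the supremum of $\rho(R,\bar q)$ is $\Theta(\log m)$.*

### 2.3 The role of the assumptions

Merged junctions cannot be omitted from Theorem 1.

**Example 1** Let $G$ consist of two triangles joined by a perfect matching. Choose $q\ge2$ and set $b=Aq$, $l=q-2$ and $u=q+2$. Let $v_e=0$ on two matching pipes and $v_e=1$ on the other seven pipes.

At a node with residuals $(1,1,1)$, let the inflows of $\xi$ be a random permutation of $\sqrt{3/2}\,(1,-1,0)$. At a node with residuals $(1,1,0)$, use $\pm(1,-1,0)$. On the pipes not incident to the node, use $\pm\sqrt{v_e}$. Observation 1 gives $v\in R_{\rm node}[q]$. The matching is a cut, so every $v'\in Y[q]$ with $v'\le v$ vanishes on all three matching pipes. Hence $\rho(R_{\rm node},q)=\infty$.

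Some dependence on $\beta$ is also necessary.

**Example 2** Take a directed triangle whose sides are pipe 1, the parallel pipes 2 and 3, and the parallel pipes 4 and 5. For $\gamma\ge1$, choose a large $q$, set $b=Aq$, and choose bounds that allow exactly the deviations
$$|\xi_1|\le\gamma,\qquad |\xi_2|,|\xi_3|\le2,\qquad \xi_4,-\xi_5\in[-2/\gamma,\,2\gamma].$$
Then $\beta(q)=\gamma^2$. We claim that $v=(1/4,1,1,1,1)$ lies in $R_1[q]$.

Every nontrivial aggregated equation has the form
$$(a+a')\xi_1=a(\xi_2+\xi_3)+a'(\xi_4+\xi_5).$$
If $|a'|\ge|a|$, choose $\psi\in[0,\pi/6]$ with $4\sin\psi=(a+a')/a'$. Let $\theta,\theta'$ be independent with mean zero and values in $\{\gamma,-1/\gamma\}$, so that both have variance one. Then
$$\xi_1=\tfrac12(\theta\sin\psi-\theta'\cos\psi),\quad \xi_2=-\xi_3=\pm1,\quad \xi_4=\theta,\quad \xi_5=-\theta\cos2\psi-\theta'\sin2\psi$$
satisfies the conditions of Observation 1. If $|a|>|a'|$, use the formulas for $\xi_1,\xi_4,\xi_5$ to define $\xi_1,\xi_2,\xi_3$, with $4\sin\psi=(a+a')/a$ and independent random signs in place of $\theta,\theta'$. In that case put $\xi_4=-\xi_5=\theta$. This proves the claim.

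A feasible random circulation with mean zero has $|\xi_1|=|\xi_2+\xi_3|\le4$ and $\mathbb E|\xi_1|\le\mathbb E|\xi_4|+\mathbb E|\xi_5|\le8/\gamma$. Thus $\mathbb E\,\xi_1^2\le32/\gamma$, and $\rho(R_1,q)\ge\sqrt{\beta(q)}/128$.

## 3 Covering a network by few circulations

This section is purely combinatorial. A capacity vector $\kappa\in\mathbb R^E_{\ge0}$ satisfies the *cut condition* if
$$\kappa_e\le\sum_{f\in\delta(S)\setminus\{e\}}\kappa_f\qquad\text{for all }S\subseteq V,\ e\in\delta(S).\tag{2}$$
A circulation $\xi$ is *admissible* if $|\xi|\le\kappa$. It *covers* a pipe $e$ if $|\xi_e|\ge10^{-6}\kappa_e$. We make no attempt to optimize constants.

**Theorem 3** *If $\kappa$ satisfies the cut condition, then there are $O(\log m)$ admissible circulations such that every pipe is covered by one of them. The implied constant is absolute.*

The main obstacle is formed by pipes that are almost in series, because their flows cannot be chosen independently. We group such pipes into segments and show that one circulation reduces the number of remaining segments by a constant factor. The only external result needed is the following.

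**Proposition 1** (Seymour [15]) *A vector $\kappa\ge0$ satisfies (2) if and only if it is a nonnegative combination $\sum_C\lambda_C\mathbf 1_C$ of indicator vectors of circuits of the underlying undirected graph.*

### 3.1 Links and segments

We delete all pipes of capacity zero and fix a decomposition as in Proposition 1. The *scale* of a pipe is $\Delta_e:=2^{\lfloor\log_2\kappa_e\rfloor}$, so that $\Delta_e\le\kappa_e<2\Delta_e$. We divide $E$ into 14 classes according to $\log_2\Delta_e$ modulo 14. From now on, $F$ denotes a subset of one class. Two scales in $F$ are then equal or differ by a factor of at least $2^{14}$. We set $\eta:=1/100$.

We define an auxiliary graph $G_F$. Its nodes are called *ports*. Each $e\in F$ has two ports of its own, one for each end. They are joined by $e$ and have scale $\Delta_e$.

Removing the pipes of $F$ from a circuit $C$ that meets $F$ leaves paths, possibly of length zero. Each of these paths connects two distinct ports and receives weight $\lambda_C$. For each pair of ports connected in this way, $G_F$ contains one *link*, whose weight $h$ is the total weight of the corresponding paths. Three properties follow.

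- **(L1)** The links at each port of $e$ have total weight $\kappa_e$.
- **(L2)** A circulation in $G_F$ that is bounded by $\kappa$ on pipes and by $h$ on links yields an admissible circulation in $G$ with the same values on $F$. To see this, distribute the flow of each link over its paths in proportion to their weights.
- **(L3)** If $F'\subseteq F$, then the link weight between two ports of $F'$ is at least as large in $G_{F'}$ as in $G_F$.

**Definition 3** A link is *heavy* if its ports have the same scale $\Delta$ and its weight is at least $\eta\Delta$. A *chain* is a path in $G_F$ that alternates between pipes and heavy links, and begins and ends with a pipe. Its links are its *connectors*. Its first and last port are its *ends*, and its other ports are *inner*.

A chain of scale $\Delta$ is a *segment* if the links with exactly one port among its inner ports have total weight at most $\eta\Delta$. We write $N(F)$ for the least number of segments whose pipes partition $F$.

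A single pipe is a segment, so $N(F)\le|F|$. Moreover, $N(F)=0$ only if $F=\emptyset$.

**Observation 2** *If all pipes of a segment of $G_F$ lie in $F'\subseteq F$, then it is a segment of $G_{F'}$.*

*Proof* By (L3), its connectors remain heavy and the link weights among its inner ports do not decrease. By (L1), the weight leaving these ports does not increase. □

### 3.2 Strands and blocks

Let $F\neq\emptyset$ and fix a partition into $N=N(F)$ segments. Starting from these chains, we concatenate two different chains whenever a heavy link joins an end of one to an end of the other. We call the final chains *strands* and denote their number by $r$.

A strand is *closed* if a heavy link joins its two ends. Let $r_0$ be the number of closed strands. By construction, there are no other heavy links between ends of strands.

A link that is not a connector of a strand is a *chord* if its ports lie on the same strand, and a *cross link* otherwise. A chord *spans* the pipes between its two ports, and there is at least one such pipe. The *cross weight* of a set of ports on a strand is the total weight of the cross links at these ports.

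We divide the ports of each strand, say of scale $\Delta$, into consecutive *blocks*. Each end is an *end block* by itself. We then go through the connectors in order, collecting both ports of each, and close a *full block* as soon as the collected cross weight reaches $\Delta$. By (L1), a full block has cross weight in $[\Delta,5\Delta)$. At most one *rest block*, of cross weight less than $\Delta$, remains. Let $p$ be the total number of full blocks.

### 3.3 Circulations along chords

**Lemma 1** *There are a set $Z\subseteq F$ containing the pipes of all closed strands, an admissible circulation covering $Z$, and a set $F'$ with $F\setminus Z\subseteq F'\subseteq F$ and $N(F')\le1000(r+p)$.*

*Proof* Let $Z$ be the set of pipes $e$ spanned by chords of total weight at least $\eta\Delta_e/4$. It contains all pipes of closed strands.

Consider a strand of scale $\Delta$. For values $0\le y\le h$ on its chords, call the sum of $y$ over the chords spanning a pipe the *load* of that pipe. Choose $y$ with minimal sum such that each pipe of $Z$ on the strand has load at least $\eta\Delta/4$. Call such a pipe *tight* if equality holds.

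By minimality, every chord with $y>0$ spans a tight pipe. If it also spans $e$, then it spans the nearest tight pipe at or before $e$, or the nearest one at or after $e$. Hence all loads are at most $\eta\Delta/2$.

For each chord, send $y$ units forward along the strand and back through the chord. Each pipe carries its load. Each connector carries at most the sum of the loads of its two neighboring pipes, and hence at most $\eta\Delta$. Doing this on all strands and applying (L2) gives an admissible circulation covering $Z$.

Next we select disjoint subchains of each strand. Start at the first pipe $e\notin Z$ not yet selected. Extend to the last pipe $f\notin Z$, possibly $f=e$, for which the connectors between $e$ and $f$ have cross weight at most $\eta\Delta/2$. Then repeat.

A link with exactly one port among the inner ports of this subchain is a cross link, or a chord spanning $e$ or $f$. These links weigh at most $\eta\Delta/2+2\cdot\eta\Delta/4$ in total, so the subchain is a segment.

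Between the first pipes of two consecutive subchains, the cross weight exceeds $\eta\Delta/2$. A strand with $p'$ full blocks therefore yields at most $1+200(5p'+1)$ subchains. Let $F'$ consist of the pipes of all selected subchains. Observation 2 gives $N(F')\le201r+1000p$. □

### 3.4 Circulations between blocks

Lemma 1 makes progress if $r+p$ is small or $r_0$ is large. For the remaining case we need more free flow parameters than strands.

The *outlets* of an end block are all links at its port. The outlets of any other block are its cross links. Every outlet leads to a different block, and the outlets of an end block or full block of scale $\Delta$ weigh at least $\Delta$.

Such a block is *exceptional* if its links to ports of smaller scale weigh more than $\Delta/20$. Let $n_{\rm ex}$ be the number of exceptional blocks. Summed over all blocks, outlet weight divided by scale is at most $4r+5p+r$. A link between different scales is an outlet of the block of smaller scale. It follows that
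$$n_{\rm ex}\le20\cdot2^{-14}\cdot5(r+p)\le\frac{r+p}{100}.\tag{3}$$

**Definition 4** Suppose that some end blocks and full blocks are declared *active*. An outlet of an active block of scale $\Delta$ is *free* if its other port has larger scale, or has scale $\Delta$ and lies in no active block. An active block is *good* if it is not exceptional and its free outlets weigh at least $\Delta/10$.

**Lemma 2** *The active blocks can be chosen so that at least $r+(r+p)/100-2r_0$ blocks are good.*

*Proof* For a nonexceptional end block or full block of scale $\Delta$, let $W\ge0.95\Delta$ be the weight of its outlets to ports of scale at least $\Delta$. We consider two random choices.

1. Activate each end block independently with probability $3/4$, and no other block. Consider a nonexceptional end block of a strand that is not closed, and condition on its being active. Its outlets to end blocks of scale $\Delta$ each weigh less than $\eta\Delta$ and are free independently with probability $1/4$. All other outlets counted in $W$ are free. The free weight thus has mean at least $0.2375\Delta$ and variance at most $\frac3{16}\cdot\eta\Delta\cdot2\Delta$. By Chebyshev's inequality, it is below $\Delta/10$ with probability at most $0.00375/0.1375^2<1/5$. Unconditionally, the block is good with probability at least $3/5$. The expected number of good blocks is therefore at least $\frac65(r-r_0)-n_{\rm ex}$.

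2. Activate each full block independently with probability $1/2$, and no other block. Given that a nonexceptional full block is active, the part of $W$ that is not free has mean at most $W/2$. By Markov's inequality, the free weight is at least $W/6\ge\Delta/10$ with probability at least $2/5$. The expected number of good blocks is therefore at least $p/5-n_{\rm ex}$.

Use the first choice with probability $9/10$ and the second otherwise. The expected number of good blocks is at least $1.08(r-r_0)+0.02p-n_{\rm ex}$, and (3) gives the claim. □

The next step counts tight constraints at a vertex of a polytope, a device familiar from discrepancy theory [3].

**Lemma 3** *If $r+d$ blocks are good and $d>0$, then some admissible circulation covers all pipes of at least $d/6$ of the $N$ segments.*

*Proof* Assign a variable $\tau_B\in[-1,1]$ to each good block $B$. Send $\tau_Bh$ units out of $B$ through each of its free outlets, where $h$ is the weight of the outlet. We call these links *used*. By Definition 4, no link is a free outlet of two active blocks, so no used link carries more than its weight.

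Require the net outflow of every strand to be zero. These are $r$ homogeneous linear equations in $\tau$. Since strands are paths, unique flows on their pipes and connectors then complete the link flows to a circulation $\zeta$ in $G_F$. This circulation depends linearly on $\tau$.

Call a pipe joining two blocks a *border pipe*, and require $|\zeta_e|\le\Delta_e$ for all border pipes. Together, our conditions define a polytope in $\mathbb R^{r+d}$ that contains $0$. Let $\tau$ be a vertex. At least $d$ of the conditions $|\tau_B|\le1$ and $|\zeta_e|\le\Delta_e$ are tight.

Suppose that $|\tau_B|=1$ for a block $B$ of scale $\Delta$. Its free outlets carry at least $\Delta/10$, all inward or all outward. Since $B$ is active, every other used link at $B$ comes from a block of smaller scale. These links carry at most $\Delta/20$, because $B$ is not exceptional. Hence one of the at most two border pipes at $B$ satisfies $|\zeta_e|\ge\Delta/40$.

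A border pipe accounts for at most three tight conditions, namely its own and those of its two blocks. So at least $d/3$ border pipes satisfy $|\zeta_e|\ge\Delta_e/40$.

A block lying between two pipes of one segment has cross weight at most $\eta\Delta$, so it is the rest block of its strand. A segment therefore contains at most two border pipes. Consequently, at least $d/6$ segments contain a pipe with $|\zeta_e|\ge\Delta_e/40$.

Every used link is a cross link or is incident to an end of a strand. It thus has at most one port among the inner ports of a given segment. By Definition 3, the flow along a segment of scale $\Delta$ varies by at most $\eta\Delta$. All pipes of the segments just found satisfy
$$|\zeta_e|\ge\Big(\frac1{40}-\frac1{100}\Big)\Delta_e\ge0.0075\,\kappa_e.$$

It remains to check the capacities on the strands. The used links at a full block or rest block are cross links, of total weight less than $5\Delta$, and chords from the two ends of the strand, of total weight less than $4\Delta$. As border pipes carry at most $\Delta$, every pipe and connector carries at most $10\Delta$. Thus (L2) applies to $\zeta/1000$ and gives the required circulation. □

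### 3.5 Completing the covering

*Proof of Theorem 3* We show that for $F\neq\emptyset$ there are a set $F'\subseteq F$ and an admissible circulation covering $F\setminus F'$ such that
$$N(F')\le(1-10^{-7})N(F).\tag{4}$$
We distinguish three cases.

1. If $r+p\le N/2000$, then Lemma 1 gives $N(F')\le N/2$.
2. If $r+p>N/2000$ and $r_0\ge(r+p)/500$, we remove the closed strands, which are covered by Lemma 1. This removes at least $r_0\ge10^{-6}N$ segments.
3. Otherwise, Lemma 2 provides $r+d$ good blocks with $d\ge0.006(r+p)$. We remove the segments covered by Lemma 3. There are at least $(r+p)/1000\ge N/(2\cdot10^6)$ of them.

In the last two cases, (4) follows from Observation 2.

Start with one of the 14 classes and apply (4) repeatedly. After at most $10^7\ln m+1$ steps we have $N(F)<1$, so every pipe of the class has been covered. □

## 4 The upper bound and its separation problem

We apply Theorem 3 with the square roots of the residuals as capacities.

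*Proof of Theorem 1* Let $v\in R_{\rm cut}[q]$, $\kappa_e:=\sqrt{v_e}$ and $\beta:=\beta(q)$. For $S\subseteq V$, Observation 1 gives a random vector $\xi$ with second moments $v$ and $\sum_{f\in\delta(S)}\pm\xi_f=0$. The triangle inequality in $L^2$ shows that $\kappa$ satisfies (2). From $\mathbb E[(u_e-q_e-\xi_e)(q_e+\xi_e-l_e)]\ge0$ we also obtain
$$v_e\le(u_e-q_e)(q_e-l_e)\le\beta\min\{u_e-q_e,\ q_e-l_e\}^2.\tag{5}$$

Let $\xi^1,\dots,\xi^n$ with $n=O(\log m)$ be the circulations from Theorem 3. Choose $\xi'$ uniformly among the $2n$ vectors $\pm\xi^i/\sqrt\beta$. This is a random circulation with mean zero, and $l\le q+\xi'\le u$ by (5). Its second moments $v'$ therefore lie in $Y[q]$, and they satisfy
$$\frac{10^{-12}}{\beta n}\,v\le v'\le v.\qquad\square$$

Besides the bounds for single pipes, the proof uses only condition (2) for $\kappa=\sqrt v$. For a given point $(q,z)$ with $q\in D$ and $v\geq 0$, this condition can be tested by $m$ minimum cut computations.

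Suppose that it fails for $S$ and $e$. For positive weights $\theta_f$ with sum at most one, the Cauchy–Schwarz inequality gives
$$(q'_e-q_e)^2\le\sum_{f\in\delta(S)\setminus\{e\}}\frac{(q'_f-q_f)^2}{\theta_f}\qquad\text{for all }q'\in D_S.$$
Replacing each squared flow variable by the corresponding $z$-variable yields a linear inequality valid for $Y(D_S)$. At $(q,z)$ it reads $v_e\le\sum_f v_f/\theta_f$. The infimum of the right-hand side over $\theta$ is $(\sum_f\sqrt{v_f})^2$, so suitable weights give a cutting plane. The guarantee of Theorem 1 is thus available without computing convex envelopes for large junctions.

For concave combinations of the pressure loss functions, Theorem 3 also bounds the gap of the standard relaxation. At the midpoint, that relaxation permits all residuals with $0\le v_e\le(u_e-l_e)^2/4$.

**Corollary 2** *Suppose that $\bar q\in D$ and that every flow bound is attained in $D$. Then, for all $w\ge0$,*
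$$\sum_{e\in E}w_e\frac{(u_e-l_e)^2}{4}\le C\log m\cdot\max_{v\in Y[\bar q]}w^\top v.$$

*Proof* Put $\kappa:=(u-l)/2$. For every $e$, some admissible circulation has $\xi_e=\kappa_e$. This implies (2), and the construction in the proof of Theorem 1 applies with $\beta=1$. □

The instances of Theorem 2 satisfy these assumptions. For this comparison, convexifying a fixed number of junctions together therefore has the same worst-case order as convexifying each pipe separately.

## 5 Worst-case networks

We first construct a network with nodes of large degree, together with residuals that survive every aggregation. We then reduce all degrees to three.

### 5.1 A recursive construction

The network $W_0$ consists of two poles joined by two parallel *base pipes*. The network $W_j$ has poles $x,y$ and two further nodes $a,a'$. It contains four copies of $W_{j-1}$, called *arms*, leading from $x$ to $a$, from $x$ to $a'$, from $a$ to $y$ and from $a'$ to $y$. It also contains a pipe from $a$ to $a'$, called a *rung of level $j$*.

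The network $W_t$ is planar. It has $2\cdot4^t$ base pipes and $4^{t-j}$ rungs of level $j$, and hence $(7\cdot4^t-1)/3$ pipes. Let $E^*$ be the set of rungs. We set $\kappa_e=1$ on base pipes and $\kappa_e=2^j$ on rungs of level $j$, so that
$$\sum_{e\in E^*}\kappa_e^2=t\,4^t.\tag{6}$$

The next lemma is the flow version of the inequality used in [13].

**Lemma 4** *Every admissible circulation $\xi$ in $W_t$ satisfies $\sum_{e\in E^*}\xi_e^2\le4^{t+1}$.*

*Proof* For a copy of $W_j$, let $T$ be the flow through it from pole to pole. We show by induction that $T^2$ plus the squared flows on its rungs is at most $4^{j+1}$. For $j=0$ this says $T^2\le4$.

For $j\ge1$, let $T_1,\dots,T_4$ be the flows through the arms in the order listed above, and let $e$ be the rung of level $j$. Flow conservation gives
$$T=\tfrac12(T_1+T_2+T_3+T_4),\qquad \xi_e=\tfrac12(T_1-T_2-T_3+T_4).$$
The two coefficient vectors are orthonormal, so $T^2+\xi_e^2\le\sum_iT_i^2$. Adding the four inductive inequalities completes the proof. □

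Putting one unit on every base pipe of $W_{j-1}$, and none on its rungs, sends $2^j$ units from pole to pole. A rung $e$ of level $j$ therefore has two *elementary circulations*. Each sends $\kappa_e$ through $e$ and returns it in this way through the two arms at one of the poles. It is admissible and vanishes on all other rungs.

Every pipe of $W_t$, $t\ge1$, is saturated by an elementary circulation, so $\kappa$ satisfies (2). Lemma 4 and (6) then show that the order $\log m$ in Theorem 3 is optimal.

### 5.2 Residuals that survive aggregation

**Lemma 5** *Let $J$ be a set of fewer than $2^s$ rungs of $W_t$. Each $e\in J$ can be given an elementary circulation $\chi^e$ and one of $s$ colors such that circulations of equal color have disjoint supports.*

*Proof* We use induction on $t$, for all $s\ge0$ at once. The case $t=0$ is trivial. If the rung of level $t$ is not in $J$, we treat the four arms separately.

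Otherwise, the two arms at one of the poles together contain fewer than $2^{s-1}$ elements of $J$. Color them with $1,\dots,s-1$, and color the other two arms with $1,\dots,s$. The rung of level $t$ receives color $s$ and the circulation through the first two arms. □

**Lemma 6** *Let $A_t$ be the incidence matrix of $W_t$, let $\Lambda$ have $k$ rows, and let $s=\lceil\log_2(k+1)\rceil$. There is a random vector $\xi$ with $\mathbb E\,\xi=0$, $|\xi|\le\kappa$, $\Lambda A_t\xi=0$ and*
$$\mathbb E\,\xi_e^2=\frac{\kappa_e^2}{2s+1}\ \text{ on rungs},\qquad \mathbb E\,\xi_e^2=\frac{s}{2s+1}\ \text{ on base pipes}.$$

*Proof* Let $\xi^0$ be a vertex of the polytope of all vectors that vanish on the base pipes and satisfy $|\xi|\le\kappa$ and $\Lambda A_t\xi=0$. The set $J$ of rungs with $|\xi_e^0|<\kappa_e$ has at most $k<2^s$ elements. Apply Lemma 5 and put
$$\xi^i:=\sum_{e\in J\text{ of color }i}\sqrt{1-(\xi^0_e/\kappa_e)^2}\ \chi^e\qquad(i=1,\dots,s).$$
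These are admissible circulations, and $\sum_{i=0}^s(\xi^i_e)^2=\kappa_e^2$ holds on every rung.

On a base pipe, $\sigma_e:=\sum_{i=1}^s(\xi_e^i)^2$ is at most $s$, and it has the same value on the parallel pipe. Let $\xi^{s+1}=\dots=\xi^{2s}$ be the circulation that sends $\sqrt{1-\sigma_e/s}$ around each pair of parallel base pipes. Choose one of $\xi^0,\dots,\xi^{2s}$ uniformly and multiply it by an independent random sign. The resulting vector has all stated properties. □

### 5.3 Reduction to junctions of degree three

The second moments in Lemma 6 do not depend on $\Lambda$. We must preserve this property on all pipes that are added.

*Proof of Theorem 2* Fix a plane drawing of $W_t$. Replace each node, of degree $d\ge4$, by a prism consisting of an inner $d$-cycle, an outer $d$-cycle and $d$ spokes. Subdivide each outer edge once, and attach the $d$ original pipes to the subdivision nodes in their cyclic order. The resulting graph $G$ is simple and planar, and all its degrees are three. Each replacement adds $4d$ pipes, so $G$ has nine times as many pipes as $W_t$, namely $21\cdot4^t-3$.

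*Extending flows.* In each prism, fix a root and a spanning tree consisting of spokes and inner edges. Extend a vector $\xi$ on $W_t$ linearly to a vector $\Phi\xi$ on $G$ as follows. The flow arriving at a subdivision node is split equally between the two halves of the outer edge and is then carried along the tree to the root.

The vector $\Phi\xi$ is balanced at all nodes except the roots. At a root, its imbalance equals that of $\xi$ at the replaced node. The two halves of an outer edge carry flows of equal absolute value. Choose $M_0$ such that $|\Phi\xi|\le M_0$ whenever $|\xi|\le\kappa$.

*Adjusting second moments.* For a prism $H$ before subdivision, let
$$K_H:=\operatorname{conv}\{(\omega_e^2)_{e\in E(H)}\mid \omega\text{ a circulation in }H,\ |\omega|\le1\}.$$
The two faces at an edge $e$ share no other edge. If $\omega,\omega'$ are unit flows around these faces, then the componentwise expression $(\omega+\omega')^2-(\omega-\omega')^2$ is a nonzero multiple of the unit vector of $e$. Since $0\in K_H$, it follows that $K_H$ has an interior point $v^H$. Choose $M$ so large that, for all prisms,
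$$M^2v^H-\mu\in M^2K_H\qquad\text{for all }\mu\in[0,M_0^2]^{E(H)}.\tag{7}$$
Give all new pipes the capacity $\kappa_e:=M+M_0$.

*The instance.* Each new pipe is saturated by an admissible circulation inside its prism. Each original pipe is saturated by $\Phi\chi$ for some elementary circulation $\chi$. In particular, $G$ has no cut edge. Being connected and of degree three, it is 2-connected.

By [10], a 2-connected graph has an acyclic orientation with exactly one source and one sink. We use such an orientation, which only changes signs of coordinates in the vectors above. Every pipe then lies on a directed path from the source to the sink. Let $\bar q$ be a multiple of the sum of these paths with $\bar q\ge\kappa$. Set $b:=A\bar q$, $l:=\bar q-\kappa$ and $u:=\bar q+\kappa$. This proves statements 1 and 2.

*The two bounds.* A circulation in $G$ restricts to a circulation in $W_t$. Observation 1 and Lemma 4 therefore give the bound for $Y[\bar q]$.

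Now let $\Lambda\in\mathbb R^{k\times V}$ be arbitrary, and let $\Lambda'$ consist of its columns at the roots. Take $\xi$ from Lemma 6 for $\Lambda'$. Then $\Lambda A\Phi\xi=\Lambda'A_t\xi=0$.

On a prism $H$, the second moments of $\Phi\xi$ agree on the two halves of each outer edge. They thus form a vector $\mu\in[0,M_0^2]^{E(H)}$. By (7), some random circulation in $H$, bounded by $M$, has second moments $M^2v^H-\mu$. Multiply it by a random sign and add it to $\Phi\xi$, making all choices independently.

The resulting vector has mean zero, is bounded by $\kappa$ and satisfies the aggregated equations. Its second moments $v$ are $M^2v^H$ on the prisms and are given by Lemma 6 on the original pipes. They do not depend on $\Lambda$, so Observation 1 yields $v\in R_k[\bar q]$.

By (6), $\sum_{e\in E^*}v_e=t4^t/(2s+1)$. This proves statement 3, and (1) gives the bound on $\rho(R_k,\bar q)$. □

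The gap also appears in an optimal value. The function $\sum_{e\in E^*}(z_e-2\bar q_eq_e+\bar q_e^2)$ is affine in $(q,z)$. It takes values in $[0,4^{t+1}]$ on $Y$, but reaches $t4^t/(2s+1)$ on $R_k$.

The pressure equations need not exclude the point $(\bar q,z)$ constructed above. Since the orientation is acyclic, we may choose squared pressures $\pi$ that decrease along every pipe. The point then satisfies these equations for the positive resistances $c_e:=(\pi_x-\pi_y)/z_e$.

## 6 Conclusion

For quadratic pressure loss and fixed flow directions, we determined the worst-case strength of junction-wise convexification at a feasible midpoint of the flow bounds. The junctions of the network alone give no finite gap factor. Inequalities found by minimum cut computations reduce the factor to $O(\log m)$. Neither exact hulls for junctions of higher degree nor joint hulls of a fixed number of junctions improve this order. A constant factor requires $k=m^{\Omega(1)}$ aggregated equations at a time.

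The constant in our upper bound is far too large to predict computational behavior, and several questions remain open. We do not know whether $\log m/\log k$ is the correct order when $k$ grows with $m$. The worst-case dependence on $\beta$ lies between $\sqrt\beta$ and $\beta$. Finally, the upper bound does not cover pipes with undetermined flow direction, whose residuals are no longer variances.
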